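# Exact Approximation Thresholds for Crowdsourced Entity Resolution under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well efficient strategies can approximate CROWD-CC, the problem of resolving $n$ records with the fewest expected pairwise questions, given match probabilities. Vesdapunt, Bellare and Dalvi gave approximation ratios $O(k)$ and $O(n)$, where $k$ is the expected number of clusters. Assuming that Learning with Errors (LWE) is hard for polynomial moduli, we show that for every fixed $k$ the best ratio of a randomized polynomial-time strategy tends to exactly $(k+1)/2$. Assuming quasi-polynomial hardness for quasi-polynomial moduli, the best ratio is $(1\pm o(1))(k+1)/2$ for all $k\le n^{1-\delta}$ with $\delta>0$ fixed. Under the latter assumption, the best ratio on complete graphs, as a function of $n$ alone, is $(1\pm o(1))\sqrt{n/8}$. All these ratios are attained by a strategy that never reads the probabilities. The lower bounds are worst-case, and use probabilities extremely close to 0 and 1.

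## 1. INTRODUCTION

Entity Resolution (ER) groups the records of a database according to the entities that they describe. In the hybrid approach of Wang et al. [16], a model scores pairs of records, humans answer questions about some pairs, and transitivity settles the others. The purpose of the scores is to save questions.

Vesdapunt, Bellare and Dalvi [15] formalized this task as CROWD-CC and stated that it is NP-hard. They proved that every strategy is within $O(n)$ of optimal, and that two simple strategies are within $O(k)$. One of the two makes no use of the scores. It is natural to expect that careful use of the scores, perhaps with the updates after each answer that they propose as an extension, would give a much better guarantee.

We show that, under standard lattice assumptions, it does not. The bound of $nk$ questions proved in [15] for node priority querying can be halved by trying clusters in random order. No efficient strategy improves the resulting worst-case ratio by any further constant factor, even when there are only two clusters.

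NP-hardness of clustering does not imply such a result, because a strategy learns part of the solution with each answer. A few answers may make a hard instance easy. To obtain the exact constant, we need instances that stay hard until almost every record is resolved.

Our contributions are the following.

- We find the optimal distribution of the number of questions when records choose among $k$ known entities independently. This result is unconditional (Section 4.1).
- We construct instances on which the optimum asks one question per record, plus those needed to separate the clusters, while under LWE every efficient strategy asks nearly $(k+1)/2$ per record (Sections 4.2–4.4).
- We give matching strategies, and determine under LWE the exact threshold for every fixed profile of cluster sizes (Section 5).

## 2. PROBABILITIES AND THE CROWD

Pairwise probabilities can determine a clustering without making it easy to find.

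**Example 1.** *Give four records the numbers $1,2,4,8$. Add two records, called anchors, with the numbers $-9$ and $-6$. Keep the anchors apart, and penalize each cluster by the square of its sum. Up to a constant, the penalty is a sum over matched pairs, so match probabilities can express it. The only clustering without penalty is $\{-9,1,8\},\{-6,2,4\}$. Yet each of the four records, viewed alone, prefers the first anchor.*

We replace these numbers by random vectors. The sums then determine the clustering, so the optimal strategy only has to confirm it. Under LWE, random vectors cannot be told apart from *lossy* vectors, whose sums reveal very little. An efficient strategy must have about the same cost in both cases, and in the lossy case we can bound its cost by counting.

## 3. PROBLEM FORMULATION

We use the model of [15]. An instance is a connected graph $G$ on $n$ records, with a probability $p(e)\in(0,1)$ on each edge, written as a fraction in binary. A *clustering* $C$ partitions the records into cliques of $G$. We write $e\in C$ when $e$ lies inside a cluster. Choosing edges independently and conditioning on transitivity gives the distribution

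$$\mathbf Q(C)\ \propto\ \prod_{e\in C}\frac{p(e)}{1-p(e)}.$$

An instance is *concentrated on* $C$ if $\mathbf Q(C)\ge 1-n^{-2}$. Its expected number of clusters is then within $1/n$ of the number of clusters of $C$.

**Strategies.** A strategy $\pi$ asks adaptively whether pairs of records match, and stops when only one clustering is consistent with the answers. Its expected number of queries is $\mathrm{cost}(\pi,C)$ when the truth is $C$, and $\mathrm{cost}(\pi)$ when the truth is drawn from $\mathbf Q$. Its *ratio* is $\mathrm{cost}(\pi)/\mathrm{cost}(\pi_{opt})$, where $\pi_{opt}$ is the best decision tree for the instance. A strategy is *efficient* if it is a randomized algorithm whose running time is polynomial in the length of the instance.

**Lemma 2** ([15], Lemmas 4 and 5). *When a strategy stops, its YES answers connect every cluster. If $G$ is complete, it has also received a NO between every two clusters.*

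**Hardness assumption.** Let $\ell$ be a dimension and $q\ge\ell$ a power of two. An *LWE pair* [14] is $(B,\ Bs+e \bmod q)$, where $B\in\mathbb Z_q^{d\times\ell}$ and $s\in\mathbb Z_q^\ell$ are uniform. The entries of $e$ are independent rounded Gaussians of standard deviation $\sqrt\ell$, conditioned to lie in $[-\ell,\ell]$.

Let $\ell$ and $q$ tend to infinity with $n$. We say that LWE is *secure at* $(\ell,q)$ if, for every constant $a$, all large $n$ and all $d\le q^a$, no circuit of size $q^a$ distinguishes an LWE pair from a uniform pair with advantage $q^{-a}$. We use two assumptions.

- *Polynomial LWE:* LWE is secure whenever $q\le\ell^{O(1)}$.
- *Quasi-polynomial LWE:* LWE is secure whenever $\log q\le(\log\ell)^{O(1)}$.

Both are supported by quantum reductions from worst-case lattice problems [12, 14]. Logarithms are to base 2.

## 4. COMPLEXITY ANALYSIS

Throughout this section there are $k\ge2$ *anchors* $h_1,\dots,h_k$ and $N=n-k$ *ordinary* records. A labeling $x\in[k]^N$ defines the clustering $C_x$ that puts each ordinary record $v$ with the anchor $h_{x_v}$. The labels are independent, with $\Pr[x_v=c]=\theta_c$ and $\theta_1\ge\dots\ge\theta_k$. Let

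$$r(\theta)=\sum_c c\,\theta_c .$$

For uniform $\theta$ we have $r(\theta)=(k+1)/2$.

### 4.1 Querying Random Labels

A decision tree *links* $x$ once its YES answers on $C_x$ connect every ordinary record to an anchor. Comparing each record with $h_1,h_2,\dots$ in turn links $x$ after $\sum_v x_v$ queries. A tree could also compare ordinary records with each other, and hope to use each NO at both of its ends. The next lemma shows that this never helps.

**Lemma 3.** *For every decision tree and every $t$,*

$$\Pr[\text{the tree links $x$ within $t$ queries}]\ \le\ \Pr\Big[\sum_v x_v\le t\Big].$$

PROOF. Let $W$ be the set of labelings linked within $t$ queries. Stop each such run at the moment it links. The run has at least $N$ YES answers, and hence at most $t-N$ NO answers.

Introduce a real variable $z_v$ for each ordinary record, and put $z_{h_c}=c$. For $x\in W$ define

$$f_x(z)=\prod_{(u,v)\text{ answered NO in the run on }x}(z_u-z_v).$$

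Then $\deg f_x\le t-N$ and $f_x(x)\ne0$.

The answers in a stopped run determine its labeling. So the runs on two distinct members of $W$ receive different answers to some common query. Order $W$ lexicographically by answer sequence, with YES before NO. If $x$ precedes $x'$, some pair is answered YES on $x$ and NO on $x'$, which gives $f_{x'}(x)=0$. The matrix $(f_{x'}(x))_{x,x'\in W}$ is therefore triangular with nonzero diagonal. Hence every real function on $W$ agrees with a polynomial of degree at most $t-N$.

These polynomials are spanned by

$$g_y(z)=\prod_v\ \prod_{j=1}^{y_v-1}(z_v-j),$$

where $y$ ranges over vectors of positive integers with $\sum_v y_v\le t$. So the matrix $(g_y(x))$, with rows indexed by $x\in W$, has rank $|W|$. Choose a nonsingular $|W|\times|W|$ submatrix and a nonzero term of its determinant. This gives an injection $x\mapsto y(x)$ with $g_{y(x)}(x)\neq0$.

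Now $g_y(x)\ne0$ forces $y_v\le x_v$ for every $v$. Thus $y(x)$ is itself a labeling, and it is at least as probable as $x$ because $\theta$ is nonincreasing. The labelings $y(x)$ are distinct and have sum at most $t$. Summing over $W$ proves the lemma. □

### 4.2 Instances from Subset Sums

Let $k,\theta,\ell,q$ depend on $n$, and suppose that for some constant $\Delta$,

$$\theta_1\le\Delta/k,\qquad n\le q\le 2^{2\log^3n},\qquad k\ell\log^3n=o(n).\tag{1}$$

Put

$$\lambda=2\theta_1N\log(2k),\qquad d=\lceil\lambda/\log q\rceil+2 .$$

Note that $d=O(n)$. Given a labeling $x$ and a matrix $A\in\{0,\dots,q-1\}^{d\times N}$ with columns $a_v$, assign integer vectors to the records by

$$w_v=(1,a_v)\ \text{ for ordinary }v,\qquad w_{h_c}=-\sum_{v:\,x_v=c}w_v .$$

The instance $I(A,x)$ has probabilities

$$p(u,v)=\frac1{1+n^{(n+2)J(u,v)}},\qquad J(u,v)=2\langle w_u,w_v\rangle+\mathbf 1[u,v\text{ are both anchors}].$$

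We use two versions. In the *complete* version, $G$ contains all pairs. In the *pruned* version, the edges between anchors are deleted. Everything below applies to both. Since $|J|\le q^{O(1)}$, the instance can be written down in time $q^{O(1)}$.

**Lemma 4.** *If $A$ is uniform and independent of $x$, then with probability $1-o(1)$ the instance $I(A,x)$ is concentrated on $C_x$.*

PROOF. Define the energy of a clustering as

$$\mathcal E(C)=\sum_{S\text{ cluster of }C}\Big\|\sum_{u\in S}w_u\Big\|^2+\#\{\text{pairs of anchors matched in }C\}.$$

Expanding the squares gives $\mathcal E(C)=\sum_u\|w_u\|^2+\sum_{e\in C}J(e)$. Hence $\mathbf Q(C)\propto n^{-(n+2)\mathcal E(C)}$. Energies are nonnegative integers, $\mathcal E(C_x)=0$, and there are at most $n^n$ clusterings. So it suffices to show that no other clustering has energy zero.

In a clustering of energy zero, the anchors are apart and every cluster sums to zero. The first coordinate shows that every cluster contains an anchor. Let $S_c=\{v:x_v=c\}$. The ordinary records placed with $h_c$ form a set $S$ with

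$$|S|=|S_c|,\qquad \sum_{v\in S}a_v=\sum_{v\in S_c}a_v .$$

For fixed $x$ and $S\ne S_c$, the second equation has probability at most $q^{-d}$. Indeed, it determines any one column in the symmetric difference from the other columns.

We have $\theta_1N\ge N/k\ge\log^3n$ for large $n$. By the Chernoff bound, all $|S_c|$ are at most $2\theta_1N$, except with probability $ke^{-\theta_1N/3}=o(1)$. In that case $\binom N{|S_c|}\le2^\lambda$. This is immediate if $\theta_1\ge1/2$. Otherwise it follows from $\binom Ns\le(eN/s)^s$, since the right side increases for $s\le N$ and $e/(2\theta_1)\le2k$.

A union bound over $c$ and $S$ now gives failure probability at most $k2^\lambda q^{-d}+o(1)\le k/q^2+o(1)=o(1)$. □

**Lemma 5.** *If $I(A,x)$ is concentrated on $C_x$, then $\mathrm{cost}(\pi_{opt})\le N+\binom k2+1$ in the complete version, and $\mathrm{cost}(\pi_{opt})\le N+1$ in the pruned version.*

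PROOF. Ask $(v,h_{x_v})$ for every ordinary $v$, and then every edge between anchors. If the truth is $C_x$, the answers determine it. Otherwise ask all unresolved edges, which adds at most $n^{-2}\binom n2<1$ to the expected cost. □

### 4.3 Analysis of Efficient Strategies

A *lossy* matrix has columns $a_v=Bs_v+e_v\bmod q$. Here $B\in\mathbb Z_q^{d\times\ell}$ is a single uniform matrix, and the $s_v,e_v$ are independent and distributed as in an LWE pair. This distribution is taken from cryptography [2, 6]. We need to count its subset sums over the integers.

**Lemma 6.** *For a fixed lossy $A$, the instance $I(A,x)$ takes at most $2^\Lambda$ values as $x$ varies, where*

$$\Lambda=6\Delta\, n\,\frac{\log(2k)\log n}{\log q}+o(n)$$

*does not depend on $A$.*

PROOF. Given $A$, the instance is determined by the $k$ anchor vectors. For a set $S$ of ordinary records, $\sum_{v\in S}w_v$ is determined by four items:

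1. the size $|S|$, with at most $n$ values;
2. $\sum_{v\in S}s_v\bmod q$, with at most $q^\ell$ values;
3. $\sum_{v\in S}e_v$, with at most $(2N\ell+1)^d\le n^{2d}$ values;
4. the coordinatewise quotient $\lfloor\sum_{v\in S}a_v/q\rfloor$, with at most $n^d$ values.

Indeed, items 2 and 3 give the remainder of $\sum_{v\in S}a_v$ modulo $q$. Since $d\le\lambda/\log q+3$, the logarithm of the number of instances is at most

$$k\big(\ell\log q+(3d+1)\log n\big)\le\frac{3k\lambda\log n}{\log q}+k\ell\log q+10k\log n .$$

By (1), the last two terms are $o(n)$ and $k\lambda\le2\Delta n\log(2k)$. □

**Lemma 7.** *Suppose that (1) holds, that LWE is secure at $(\ell,q)$, and that $t=t(n)$ satisfies*

$$2^\Lambda\Pr\Big[\sum_vx_v\le t\Big]\to0.\tag{2}$$

*Let $\pi$ be efficient. With probability $1-o(1)$ over $x$ and uniform $A$, the instance $I(A,x)$ is concentrated on $C_x$ and $\mathrm{cost}(\pi)\ge(1-o(1))\,t$.*

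PROOF. Run $\pi$ on $I(A,x)$ and answer its queries according to $C_x$. Let $F$ be the event that it links $x$ within $t$ queries.

First let $A$ be lossy. Fix $A$ and the coins of $\pi$, which are independent of $x$. By Lemma 6, $\pi$ follows one of at most $2^\Lambda$ fixed decision trees. The choice may depend on $x$, but $F$ implies that at least one of these trees links $x$ within $t$ queries. Lemma 3, a union bound and (2) give $\Pr[F]=o(1)$.

Next we pass to uniform $A$. Let $P_j$ be the probability of $F$ when the first $j$ columns are lossy and the rest are uniform. Given a challenge $(B,u)$, build the first $j-1$ columns from $B$, use $u$ as column $j$, and choose the rest uniformly. Then draw $x$, run $\pi$, and report whether $F$ occurs. This test has advantage $|P_j-P_{j-1}|$. By averaging, all its random choices can be fixed without reducing the advantage, which leaves a circuit of size $q^{O(1)}$. Security gives $|P_j-P_{j-1}|\le q^{-2}$ for all $j$ when $n$ is large. Hence $P_0\le P_N+N/q^2=o(1)$.

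By Markov's inequality, with probability $1-o(1)$ over $(A,x)$, the event $F$ has probability $o(1)$ over the coins. By Lemma 2, $\pi$ cannot stop before it links $x$. So $\mathrm{cost}(\pi,C_x)\ge(1-o(1))t$ for these $(A,x)$. Lemma 4 and the inequality $\mathrm{cost}(\pi)\ge\mathbf Q(C_x)\,\mathrm{cost}(\pi,C_x)$ complete the proof. □

### 4.4 Complexity of Approximating $\pi_{opt}$

It remains to choose the modulus. We begin with a fixed number of clusters.

**Theorem 8.** *Assume polynomial LWE. Fix $k\ge2$, a distribution $\theta_1\ge\dots\ge\theta_k>0$, a constant $\epsilon>0$ and an efficient strategy $\pi$. For all large $n$, there is an instance on the complete graph with $n$ records on which $\pi$ has ratio at least $r(\theta)-\epsilon$. The instance is concentrated on a clustering with $k$ clusters, of sizes $(\theta_c+o(1))n$. For equal sizes, the ratio is at least $(k+1)/2-\epsilon$.*

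PROOF. For a constant $\eta\in(0,1)$, put $t=(r(\theta)-\eta k)N$. Hoeffding's inequality gives

$$\Pr\Big[\sum_vx_v\le t\Big]\le e^{-2\eta^2N}.\tag{3}$$

Take $\Delta=k$, $\ell=\lceil\sqrt n\rceil$ and $\log q=\lceil\gamma\log n\rceil$, where $\gamma=12k\log(2k)/\eta^2$. Then (1) holds and $q\le\ell^{O(1)}$. Also $\Lambda\le\eta^2n/2+o(n)$, so (2) holds.

By Lemmas 5 and 7, with probability $1-o(1)$ the ratio is at least $r(\theta)-\eta k-o(1)$. The claim on cluster sizes follows from the law of large numbers. Choose $\eta<\epsilon/k$. □

When $k$ grows, the $\binom k2$ questions that separate the clusters begin to matter. Define

$$\rho(n,k)=\frac{(n-k)\frac{k+1}2+\binom k2}{(n-k)+\binom k2}=\frac{n(k+1)-2k}{2n+k(k-3)} .$$

**Theorem 9.** *Fix $\delta,\epsilon\in(0,1)$ and an efficient strategy $\pi$, and let $k=k(n)$ be an integer with $2\le k\le n^{1-\delta}$. For all large $n$, there are instances with $n$ records, concentrated on a clustering with $k$ clusters, on which $\pi$ has the following ratios.*

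*(a) Under quasi-polynomial LWE: at least $(1-\epsilon)\rho(n,k)$ with $G$ complete, and at least $(1-\epsilon)(k+1)/2$ with $G$ unrestricted.*

*(b) Under polynomial LWE, if $k\to\infty$: the same bounds with $k^{-\epsilon}$ in place of $1-\epsilon$.*

PROOF. Take $\theta$ uniform, $\Delta=1$ and $\ell=\lceil n^{\delta/2}\rceil$. Both choices of $q$ below satisfy (1). Since $k=o(n)$,

$$(n-k)\tfrac{k+1}2+\tbinom k2=(1+o(1))\,N\tfrac{k+1}2 .$$

(a) Let $\log q=\lceil\log^3n\rceil=O(\log^3\ell)$. Then $\Lambda=o(n)$. By (3), condition (2) holds for every constant $\eta>0$ with

$$t=\Big(\frac{k+1}2-\eta k\Big)N\ \ge\ (1-2\eta)\,N\,\frac{k+1}2 .$$

Take $\eta=\epsilon/4$, and apply Lemmas 5 and 7 to the complete and pruned versions.

(b) Let $\log q=\lceil(30/\epsilon)\log n\rceil$, so that $q\le\ell^{O(1)}$. Since $\log(2k)\le2\log k$, we have $\Lambda\le(\epsilon/2)N\log k$ for large $n$. Put $t=Nk^{1-\epsilon}$. There are $\binom{\lfloor t\rfloor}N\le(et/N)^N$ vectors of $N$ positive integers with sum at most $t$. Therefore

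$$2^\Lambda\Pr\Big[\sum_vx_v\le t\Big]\le\big(e\,k^{-\epsilon/2}\big)^N\to0 .$$

As $t=(2-o(1))\,k^{-\epsilon}N(k+1)/2$, Lemmas 5 and 7 again give both bounds. □

For $k=\lceil\sqrt{2n}\rceil$ we have $\rho(n,k)=(1+o(1))\sqrt{n/8}$. Using this $k$ for complete graphs, and $k=\lfloor n^{1-\delta}\rfloor$ with small $\delta$ for general graphs, we obtain the following.

**Corollary 10.** *Fix $\epsilon>0$. Under quasi-polynomial LWE, no efficient strategy guarantees ratio $(1-\epsilon)\sqrt{n/8}$ on complete graphs for large $n$. Under polynomial LWE, none guarantees $O(n^{1/2-\epsilon})$ on complete graphs, or $O(n^{1-\epsilon})$ on general graphs.*

## 5. ALGORITHMS

We now match these bounds with two simple variants of the node priority strategy of [15]. Both keep one representative for each cluster found so far. A pair that is not an edge counts as a NO and costs nothing. The guarantees in this section are unconditional.

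### 5.1 Shuffled Querying

**Algorithm 1** $\pi_{shuf}$

```
1: R ← ∅
2: for each record v do
3:     compare v with the members of R in a fresh
       uniformly random order, stopping at the first YES
4:     if there was no YES then add v to R
5: end for
```

At the end, every record is a representative or is matched to one, and the representatives are known to be distinct. So the clustering is determined.

**Theorem 11.** *Let $k$ be the expected number of clusters. On complete graphs, the ratio of $\pi_{shuf}$ is at most*

$$\rho(n,k)\le\sqrt{n/8}+O(1).$$

*On arbitrary graphs it is at most $\frac n{n-k}\cdot\frac{k+1}2$.*

PROOF. Suppose that $C$ has $\kappa$ clusters. The $j$th representative costs at most $j-1$ queries. Every other record finds its representative at a uniform position in a list of length at most $\kappa$. Hence

$$\mathrm{cost}(\pi_{shuf},C)\le(n-\kappa)\frac{\kappa+1}2+\binom\kappa2=\frac{n(\kappa+1)-2\kappa}2 .$$

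This is linear in $\kappa$, so $\mathrm{cost}(\pi_{shuf})\le(n(k+1)-2k)/2$.

Lemma 2 gives $\mathrm{cost}(\pi_{opt})\ge n-k$, which proves the bound for arbitrary graphs. On complete graphs it gives $\mathrm{cost}(\pi_{opt},C)\ge n-\kappa+\binom\kappa2$. This is convex in $\kappa$, so Jensen's inequality bounds the ratio by $\rho(n,k)$.

Finally, for $n\ge3$ the denominator $2n+k^2-3k$ is at least $n$, and it is also at least $(\sqrt{8n}-3)k$. Thus $\rho(n,k)\le n/(\sqrt{8n}-3)+1$. □

This matches Theorem 8 for equal sizes, both bounds of Theorem 9(a), and the first bound of Corollary 10.

### 5.2 Size Priority Querying

When cluster sizes differ, large clusters should be tried first.

**Algorithm 2** $\pi_{size}$

```
1: sample m = ⌈√n⌉ records uniformly with replacement,
   and resolve them with Algorithm 1
2: sort R by decreasing number of samples in the cluster
3: for each remaining record v do
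4:     compare v with the members of R in order,
       stopping at the first YES
5:     if there was no YES then append v to R
6: end for
```

**Theorem 12.** *Fix $k$ and $\theta$. On instances concentrated on a clustering with $k$ clusters of sizes $(\theta_c+o(1))n$, the ratio of $\pi_{size}$ is at most $r(\theta)+o(1)$.*

PROOF. Consider the run on that clustering. Let $\phi_c$ be the fraction of records in cluster $c$, let $\hat\phi_c$ be its fraction of the sample, and let $\sigma(c)$ be its final position in $R$. The run asks at most $km+n\sum_c\phi_c\sigma(c)$ queries. Since $\sigma$ sorts $\hat\phi$ in decreasing order, $\sum_c\hat\phi_c\sigma(c)\le\sum_c c\,\hat\phi_c$. Hence

$$\sum_c\phi_c\sigma(c)\le\sum_c c\,\phi_c+2k\|\phi-\hat\phi\|_1 .$$

Each $\hat\phi_c$ has mean $\phi_c$ and variance at most $1/m$, so the last term has expectation $o(1)$. All other clusterings together add at most 1 to the expected cost. Thus $\mathrm{cost}(\pi_{size})\le(r(\theta)+o(1))n$, while $\mathrm{cost}(\pi_{opt})\ge n-k-1$. □

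With Theorem 8, this shows that under polynomial LWE the threshold for every fixed size profile is exactly $r(\theta)$.

## 6. RELATED WORK

Wang et al. [16] used transitivity to reduce the cost of crowdsourced joins. The closest work to ours is [15], from which we take the model and the device of concentrating $\mathbf Q$ with extreme probabilities (their Lemma 10). Its $\Omega(n)$ lower bound concerns one particular ordering of the questions. Firmani et al. [5] and Mazumdar and Saha [10] analyze edge and node orderings when the scores follow a noise model.

Lower bounds of order $nk$ are known when there are no scores [4, 10], and [10] also gives bounds for independent noisy scores. These bounds are information-theoretic. They apply equally to the optimal strategy, and so do not limit the ratio. Kushagra et al. [7] show under the Exponential Time Hypothesis that efficient algorithms for a promise version of correlation clustering need $\Omega(n)$ queries. In CROWD-CC, even the optimum asks at least $n-k$.

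Lutz et al. [9] study independent labels without scores or anchors, and conjecture that trying large clusters first is optimal. Lemma 3 confirms this to first order. A strategy for their model can be made to link $x$ with $k^2$ further queries, so its expected cost is at least $r(\theta)N-k^2$. The proof of Lemma 3 uses two classical tools, the graph polynomial (see [1]) and the triangular criterion for linear independence (see [3]).

Switching between injective and lossy functions is an idea of Peikert and Waters [13]. The lossy matrices that we use come from Goldwasser et al. [6] and Alwen et al. [2]. Micciancio and Peikert [11] apply lossiness to knapsack-type functions with small inputs. Writing a subset-sum constraint as a pairwise energy is standard [8].

## 7. EXTENSIONS

Our lower bounds allow arbitrary polynomial-time computation between questions. They therefore cover every efficient scheme that updates the probabilities after each answer, as proposed in Section 8 of [15].

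A stronger assumption widens the range of $k$. Suppose that, for some constant $c>0$, LWE is secure whenever $\log q\le\ell^c$. Taking $\ell=\lceil(2\log^3n)^{1/c}\rceil$ in the proof of Theorem 9(a) satisfies (1) for all $k\le n/(\log n)^{3/c+4}$. Under this assumption, efficient strategies can improve the $O(n)$ ratio of [15] on general graphs by at most a polylogarithmic factor.

Our instances need very confident scores. Each probability has polynomially many bits in Theorems 8 and 9(b). In Theorem 9(a) it has $2^{O(\log^3n)}$ bits, although its log-odds to base $n$ is an integer of $O(\log^3n)$ bits, and the proof is unchanged if the input lists these integers instead. We do not know the thresholds when all probabilities are bounded away from 0 and 1, or whether the same thresholds follow from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 8. CONCLUSION

We determined how far the guarantees of [15] can be improved by efficient strategies. Under polynomial LWE, the threshold for a fixed number $k$ of clusters is $(k+1)/2$, and it is $\sum_c c\,\theta_c$ for a fixed size profile $\theta$. Under quasi-polynomial LWE, it is asymptotic to $(k+1)/2$ for all $k\le n^{1-\delta}$, and the worst case over complete graphs is asymptotic to $\sqrt{n/8}$. Under these assumptions, any better guarantee for an efficient strategy must restrict the probabilities it is given.
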